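# On the second-order risk of the NPMLE of a monotone density and a Grenander-type estimator in multi-sample biased sampling models

Claude

*Autonomous unpublished manuscript*

**Abstract:** In $s$-sample biased sampling models, the nonparametric maximum likelihood estimator (NPMLE) of a decreasing density is known to be asymptotically equivalent to a Grenander-type estimator. In this article, we determine which of the two is more accurate. We assume that the density and the weight functions are smooth and positive on a compact interval, and that the density has a negative derivative. The loss is squared error, integrated against a smooth function supported in the interior. We show that the difference of the two risks, multiplied by $n^{4/3}$, converges, and we express the limit in closed form through the second and fourth moments of Chernoff's distribution. Both signs occur. In particular, there are length-biased models in which the NPMLE eventually has the larger risk for each such loss. The proof rests on an exact integration by parts formula for the faces of a least concave majorant, and on exchanging two adjacent faces of equal slope.

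**MSC2020 subject classifications:** Primary 62G07, 62G20.

**Keywords and phrases:** Airy function, Chernoff's distribution, deficiency, least concave majorant, second-order risk, $s$-sample biased sampling.

## 1. Introduction

In many studies, the chance that a unit is observed depends on the value being measured, as when long durations are over-represented in a cross-sectional survey. The $s$-sample biased sampling model describes such data by independent samples of sizes $n_1,\dots,n_s$ from the densities
$$w_ig_0/W_i,\qquad W_i\triangleq\int w_ig_0,\qquad i=1,\dots,s,$$
where the weight functions $w_i$ are known and the density $g_0$ is not. The unrestricted NPMLE $\mathbb G_n$ of the distribution function was constructed in [20] and analyzed in [8]. When $g_0$ is decreasing, there are two natural density estimators. One is the monotone NPMLE $\hat g_n$, studied in [6] for one sample and in [2] for several. The other is the Grenander-type estimator $\tilde g_n$, the left derivative of the least concave majorant of $\mathbb G_n$.

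Chan, Ling, Sit and Yam [3] proved that $n^{1/3}\{\tilde g_n(t_0)-\hat g_n(t_0)\}\to0$ in probability at interior points, following similar results for censored data [14] and the Cox model [17]. In their simulations the NPMLE had smaller standard errors, which they attributed to the efficiency of maximum likelihood. An equivalence theorem cannot decide whether such an advantage is real. In parametric models, ties of this kind are broken by the next term of the risk [13], and maximum likelihood is second-order optimal after a bias correction [5]. We know of no corresponding comparison of two equivalent cube-root estimators. The closest higher-order results appear to be the bounds in [4] on the bias of isotonic regression.

The main goal of this article is to make that comparison. Under Assumption 1 below, Theorem 4.1 states that
$$\mathbb E\int q\,(\tilde g_n-g_0)^2-\mathbb E\int q\,(\hat g_n-g_0)^2=n^{-4/3}\Big\{\int q\,\Gamma+o(1)\Big\},$$
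where $q$ is smooth and supported in the interior, and $\Gamma$ is explicit. The function $\Gamma$ can be negative on the whole support, and it can be positive on the whole support. Both cases occur for the design simulated in [3], an unbiased and a length-biased sample from an exponential density, once the density is restricted to a suitable interval.

The difficulty lies in the product $(\tilde g_n-\hat g_n)(\hat g_n-g_0)$. It is of order $n^{-1}$, its limit has mean zero, and we need its mean up to $o(n^{-4/3})$. Strong approximation by Brownian motion is too coarse for this. We use instead an exact identity for Poisson processes, in the spirit of the use of Stein's identity in [19]. Its boundary terms involve two adjacent faces of equal slope, and exchanging these faces cancels the leading term exactly. Rearranging faces is a classical device for random walks; see [1]. The Brownian description of the faces is due to Groeneboom [9], and our evaluation of the constants follows the Airy calculations in [10] and [15].

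The rest of the article is arranged as follows. Section 2 fixes the notation. Section 3 compares the faces of the estimators. Section 4 states the main theorem and reduces it to a Poisson model, which is treated in Section 5. Section 6 gives examples and Section 7 contains some remarks. Auxiliary lemmas are proved in the Appendix.

## 2. Setting and notation

Let $s\ge1$, $n\triangleq n_1+\dots+n_s$ and $\lambda_{ni}\triangleq n_i/n$, and let $\mathbb F_n$ be the pooled empirical distribution. The NPMLE $\hat g_n$ maximizes
$$\int\log g\,d\mathbb F_n-\sum_i\lambda_{ni}\log\int w_ig \tag{2.1}$$
over the decreasing densities on $[a,b]$. Put $\hat W_i\triangleq\int w_i\hat g_n$ and $\tilde W_i\triangleq\int w_i\,d\mathbb G_n$. The probability measure $\mathbb G_n$ satisfies $d\mathbb G_n=(\sum_i\lambda_{ni}w_i/\tilde W_i)^{-1}d\mathbb F_n$. The risk of an estimator $g_n$ is $\mathcal R(g_n)\triangleq\mathbb E\int q(g_n-g_0)^2$. The following conditions are assumed throughout.

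**Assumption 1.**

(i) The support of $g_0$ is a compact interval $[a,b]$, on which $g_0$ is of class $C^3$, $g_0>0$ and $g_0'<0$.

(ii) Each $w_i$ is positive and of class $C^3$ on $[a,b]$, and $\lambda_{ni}\to\lambda_i>0$.

(iii) The function $q\ge0$ is of class $C^3$ and has compact support in $(a,b)$.

Let $\mathbb Y\triangleq\arg\max_t\{W(t)-t^2\}$, where $W$ is a two-sided Brownian motion. Its kurtosis is $K\triangleq\mathbb E\mathbb Y^4/(\mathbb E\mathbb Y^2)^2\approx2.838$; see [12]. Define
$$w\triangleq\sum_i\frac{\lambda_iw_i}{W_i},\qquad \omega\triangleq\frac{w'}w,\qquad p_i\triangleq\frac{\lambda_iw_i}{W_iw},\qquad \kappa\triangleq\mathbb E\mathbb Y^2\Big(\frac{16g_0^2}{w^2|g_0'|}\Big)^{1/3},$$
and $p\triangleq(p_1,\dots,p_s)$. In the proofs these functions are formed with $\lambda_{ni}$ in place of $\lambda_i$, which changes none of the limits. The letters $c,C$ denote positive constants, $n$ is large, and $\tilde O(x)$ means $O(x\log^Cn)$.

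**A change of time.** Let $u\triangleq n\int_a^tw\in[0,U]$, and regard all functions of $t$ as functions of $u$. Primes denote derivatives in $t$, and dots denote derivatives in $u$. Write $\gamma$ for $g_0$ as a function of $u$, and put
$$r\triangleq1/w,\qquad Q\triangleq q/w,\qquad\theta\triangleq\dot r/r,\qquad\beta\triangleq-\dot\gamma/\gamma.$$
For $k\le3$, the $k$th derivatives of $\gamma,r,p_i,Q$ are $O(n^{-k})$. The counting measure $N_i$ of the $i$th sample has mean density $p_i\gamma$, so $N\triangleq\sum N_i$ has mean density $\gamma$. Also $n\mathcal R(g_n)=\mathbb E\int Q(g_n-\gamma)^2du$.

In the *Poisson model*, with expectation $\mathbb E^\circ$, the $N_i$ are independent Poisson processes on $\mathbb R$ with intensities $p_i\gamma$. For this we extend $\gamma,r,p_i$ to positive functions with the same derivative bounds, constant on each side of $[-Cn,Cn]$. We keep $\sum p_i=1$ and $\gamma$ nonincreasing, with $\dot\gamma\le-c/n$ on $[-cn,U+cn]$. The *domain* is $[0,U]$ in the original model and $\mathbb R$ in the Poisson model.

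**Weighted slopes.** For positive functions $f,j$ and $I=(x,z]$, define
$$\sigma_{f,j}(I)\triangleq\frac{\int_If\,dN}{\int_Ifj\,du},\qquad\gamma_{f,j}(u)\triangleq\inf_{x<u}\sup_{z\ge u}\sigma_{f,j}(x,z]. \tag{2.2}$$
Thus $\gamma_{f,j}$ is the left derivative of the least concave majorant of the diagram $(\int^ufj,\int^uf\,dN)$. Its intervals of constancy are its *faces*, its value on a face is the *level* of that face, and its jump points are its *vertices*. Let $e_I^j(u)\triangleq\sigma_{1,j}(I)\int_x^uj-N(x,u]$ be the depth below the chord over $I$. Integration by parts gives
$$\sigma_{f,j}(I)=\sigma_{1,j}(I)+\frac{\int_Ie_I^j\dot f\,du}{\int_Ifj\,du}. \tag{2.3}$$
The depth below the majorant is $e^j(u)\triangleq\sup_{I\ni u}e_I^j(u)$. The supremum is attained at the face containing $u$, and $j\gamma_{1,j}\,du=dN+de^j$. We omit $f$ and $j$ when both equal $1$, and set
$$\hat\gamma\triangleq\gamma_{1,1},\qquad\tilde\gamma\triangleq\gamma_{r,1},\qquad D\triangleq\tilde\gamma-\hat\gamma,\qquad D_I\triangleq\sigma_{r,1}(I)-\sigma(I).$$

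Finally, let $1+\hat\alpha_i\triangleq W_i/\hat W_i$ and $\hat\jmath\triangleq1+\hat\alpha\cdot p$, and define $\tilde\alpha,\tilde\jmath$ likewise. Then
$$\hat g_n=\gamma_{1,\hat\jmath},\qquad\tilde g_n=\gamma_{r/\tilde\jmath,\tilde\jmath}. \tag{2.4}$$
The second identity is the definition of $\tilde g_n$. For the first, note that (2.1) is scale invariant and that $\log x\le\log\hat W_i+x/\hat W_i-1$. Hence $\hat g_n$ maximizes $\int\log g\,dN-\int\hat\jmath g\,du$ over all nonnegative decreasing $g$, which is Grenander's problem in the time $\int\hat\jmath\,du$.

## 3. Stability of the faces

Put $H\triangleq n^{2/3}\log^2n$ and $\delta\triangleq n^{-2/3}\log^5n$. Let $\Omega$ be the event that
$$\Big|N(I)-\int_I\gamma\Big|\le(1+|I|)^{1/2}\log(n+|I|)$$
for all intervals $I$ of the domain that meet $[0,U]$. By Bennett's inequality and a union bound, its complement has probability $O(n^{-k})$ for every $k$, in both models. Decreasing densities are uniformly bounded on the support of $q$. We may therefore restrict the expectations in Sections 3 and 4 to $\Omega$, and we do so without further mention.

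Call $(f,j)$ *admissible* if $c\le f\le C$, $|\dot f|\le C/n$, $\int|\dot f|\le C$ and $|j-1|+n|dj/du|\le Cn^{-1/3}$. For an atom $y$ of $N$, let
$$S^-(y)\triangleq\inf_{x<y}\sigma(x,y],\qquad S^+(y)\triangleq\sup_{z>y}\sigma(y,z].$$
Then $y$ is a vertex of $\hat\gamma$ if and only if $S^-(y)>S^+(y)$. An atom $y\in[H,U-H]$ is a *near tie* if $|S^-(y)-S^+(y)|\le\delta$. It is *isolated* if no other near tie lies within $2H$ of it.

**Lemma 3.1.** *On $\Omega$, the following hold uniformly over admissible pairs.*

(i) *Faces meeting $[0,U]$ are shorter than $H$, and so are the intervals attaining $S^\pm(y)$ for $y\in[0,U]$.*

(ii) *On $[0,U]$, $e=\tilde O(n^{1/3})$. On $[2H,U-2H]$, $\hat\gamma-\gamma=O(n^{-1/3}\log n)$ and $D=\tilde O(n^{-2/3})$. At a near tie, $|S^\pm(y)-\gamma(y)|\le H/n$.*

(iii) *An atom in $[H,U-H]$ that is not a near tie is a vertex of $\gamma_{f,j}$ if and only if it is a vertex of $\hat\gamma$.*

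*Proof.* Let $I$ have an endpoint $y\in[0,U]$, with $|I|\ge n^{2/3}$. Integration by parts gives
$$\sigma_{f,j}(I)=\int_If\gamma\Big/\int_If+O(n^{-1/3}\log n).$$
For $|I|=n^{2/3}$ this is $\gamma(y)+O(n^{-1/3}\log n)$. For $|I|\ge H$ it is at most $\gamma(y)-cH/n$ if $I$ starts at $y$, and at least $\gamma(y)+cH/n$ if $I$ ends at $y$. So no face contains $[y-H,y+H]$, and intervals of length at least $H$ do not attain the one-sided extrema. A face attains these extrema at its endpoints, which proves (i). We also obtain
$$S^+(y)\ge\gamma(y)-Cn^{-1/3}\log n,\qquad S^-(y)\le\gamma(y)+Cn^{-1/3}\log n$$
for $y\in[H,U-H]$. These give the bounds on $\hat\gamma$ and $S^\pm$ in (ii).

For $|I|\le2H$ we have $\sup|e_I|\le C(H^{1/2}\log n+H^2/n)$, which gives the bound on $e$; compare [16]. Moreover, $|e_I^j-e_I|\le CH\operatorname{osc}_Ij$. Hence, by (2.3), for $y$ in the closure of $I$,
$$|j(y)\sigma_{f,j}(I)-\sigma(I)|\le Cn^{-2/3}\log^4n\,\{1+\sigma(I)\}.$$
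This inequality passes through suprema and infima. It yields the bound on $D$ and, as $n^{-2/3}\log^4n=o(\delta)$, also (iii). □

By (i), on $\Omega$ the faces through a point $u\in[5H,U-5H]$, and the near ties within $2H$ of it, can be computed from the *window* $[u-4H,u+4H]$. Call $u$ *regular* if there is no such near tie. By (iii), the face containing a regular point is the same for all admissible pairs.

**Lemma 3.2.** *On $\Omega$, let $y\in[2H,U-2H]$ be an isolated near tie, and let $(x,y]$ and $(y,z]$ attain $S^-(y)$ and $S^+(y)$. Then $x$ and $z$ are vertices of both $\hat\gamma$ and $\tilde\gamma$, and neither function has a vertex in $(x,z)\setminus\{y\}$.*

*Proof.* The slope over a union of adjacent intervals is an average of their slopes. Hence $S^+(z)\le S^+(y)$ and $S^-(z)\ge\min\{S^-(y),S^+(y)\}$, so $S^-(z)-S^+(z)\ge-\delta$. As $z$ is not a near tie, it is a vertex of both functions. A vertex $v\in(y,z)$ of $\hat\gamma$ would give $\sigma(y,v]>\sigma(y,z]$, which is impossible. Lemma 3.1(iii) excludes such a vertex for $\tilde\gamma$ as well. The left side is symmetric. □

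**Lemma 3.3.** *In the Poisson model, the expected number of near ties in an interval $I$ is $\tilde O(|I|/n)$. The expected number of near ties that are not isolated is $\tilde O(n^{-1/3})$.*

The proof of Lemma 3.3 is given in the Appendix.

## 4. Second-order risk of $\tilde g_n$ and $\hat g_n$

The two estimators use different estimates of the $W_i$. The effect is described by the function $\eta\triangleq d\cdot p$, where $d\in\mathbb R^s$ solves
$$\int\eta g_0\,dt=\int\kappa\omega\,dt,\qquad\lambda_id_i-\int\eta p_iwg_0\,dt=\int\kappa wp_i'\,dt\quad(i=1,\dots,s). \tag{4.1}$$
For $s=1$, $\eta$ is the constant $\int\kappa\omega$. In general, write (4.1), with the sign of the first equation reversed, as $Md=\int\kappa w\mathbf f_0'\,dt$, where $\mathbf f_0\triangleq(r,p_1,\dots,p_s)$. If $Md=0$, then $\int(\sum p_id_i^2-\eta^2)wg_0=0$, so the $d_i$ are equal, and they vanish by the first equation. Thus $M$ is injective. The last $s$ equations sum to $0=0$, so (4.1) has exactly one solution.

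**Theorem 4.1.** *Under Assumption 1, both $n^{2/3}\mathcal R(\hat g_n)$ and $n^{2/3}\mathcal R(\tilde g_n)$ converge to $\int q|g_0'|\kappa$, and*
$$n^{4/3}\{\mathcal R(\tilde g_n)-\mathcal R(\hat g_n)\}\longrightarrow\int_a^bq\,\Gamma\,dt,\qquad\Gamma\triangleq\Gamma_1+\Gamma_2,$$
*where*
$$\Gamma_1\triangleq\frac{K\kappa^2}{189}\Big\{54\omega'-3\omega^2+20\omega\frac{g_0''}{g_0'}-12\omega\frac{g_0'}{g_0}\Big\},$$
$$\Gamma_2\triangleq-\frac23\kappa g_0\Big\{\eta'+\eta\Big(\frac{g_0'}{g_0}+\frac{g_0''}{g_0'}-\omega\Big)\Big\}-g_0^2\eta^2.$$

We first describe the plan of the proof. The term $\Gamma_1$ is the answer for Poisson samples with known $W_i$, and is supplied by the following proposition, proved in Section 5. Let $\bar e\triangleq n^{1/3}w\kappa$, and let $\bar p(u)$ be the average of $p$ over the face of $\hat\gamma$ containing $u$.

**Proposition 4.2.** *We have*
$$\mathbb E^\circ\int Q\{2(\hat\gamma-\gamma)D+D^2\}\,du=n^{-1/3}\Big\{\int q\Gamma_1\,dt+o(1)\Big\}. \tag{4.2}$$
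*Furthermore, if $f$ is deterministic with $|f|+n|\dot f|\le C$, then, with integrals over $[5H,U-5H]$,*
$$\begin{aligned}\mathbb E^\circ\int fe&=\int f\bar e+o(n^{4/3}),\\ \mathbb E^\circ\int f(\hat\gamma-\gamma)^2&=\int f|\dot\gamma|\bar e+o(n^{1/3}),\\ \mathbb E^\circ\int f(\hat\gamma-\gamma)(\bar p-p)&=-\frac13\int f\dot p\,\bar e+o(n^{1/3}).\end{aligned} \tag{4.3}$$

Two lemmas connect this with the original model. The first handles the estimated $W_i$, and the second the fixed sample sizes. Put $d_n\triangleq\hat\alpha-\tilde\alpha$ and $\mathbb L(f)\triangleq n^{-1}\int_0^Uf\,(dN-\gamma\,du)$.

**Lemma 4.3.** *On $\Omega$, both $\hat\alpha$ and $\tilde\alpha$ are $\tilde O(n^{-1/2})$, and*
$$M\tilde\alpha=-\mathbb L(\mathbf f_0)+\tilde O(n^{-1}),\qquad Md_n=\frac1n\int_0^Ue\,\dot{\mathbf f}_0\,du+\tilde O(n^{-7/6}).$$

**Lemma 4.4.** *For $u\in[5H,U-5H]$, let $F_1\triangleq\{\hat\gamma(u)-\gamma(u)\}D(u)$, $F_2\triangleq D(u)$ and $F_3\triangleq e(u)/n$. Uniformly in $u$ and in $f$ as above,*
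$$\mathbb EF_1-\mathbb E^\circ F_1=\tilde O(n^{-3/2}),\qquad\mathbb E[F_k\mathbb L(f)]=\tilde O(n^{-3/2})\quad(k=2,3).$$

We prove Lemma 4.3, then Lemma 4.4, and finally Theorem 4.1.

*Proof of Lemma 4.3.* Let $\mathbf f_\alpha\triangleq(r,(1+\alpha_1)p_1,\dots,(1+\alpha_s)p_s)/(1+\alpha\cdot p)$. Both estimators have total mass one, so the definitions of $\hat W_i$ and $\tilde W_i$ give
$$\frac1n\int\mathbf f_{\tilde\alpha}\,dN=(1,\lambda_{n1},\dots,\lambda_{ns})=\frac1n\int\mathbf f_{\hat\alpha}\,\hat\jmath\hat g_n\,du. \tag{4.4}$$
The numbers $1+\hat\alpha_i$ are bounded away from $0$ and $\infty$. Let $\hat\alpha_i$ be the largest coordinate of $\hat\alpha$, and let $v$ be the range of the coordinates. The $p_k$ are bounded below, so $(1+\hat\alpha_i)/\max\hat\jmath\ge1+cv$. By (2.2), $\hat\gamma/\max\hat\jmath\le\hat g_n\le\hat\gamma/\min\hat\jmath$. Hence
$$\lambda_{ni}\ge(1+cv)\frac1n\int p_i\,(dN+de)=(1+cv)\{\lambda_{ni}+\tilde O(n^{-1/2})\}.$$
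Thus $v=\tilde O(n^{-1/2})$, and the first coordinate of (4.4) gives $\hat\alpha=\tilde O(n^{-1/2})$. The same argument, with $dN$ in place of $\hat\gamma\,du$, applies to $\tilde\alpha$.

For $\alpha=\tilde O(n^{-1/2})$, the derivative of $\alpha\mapsto n^{-1}\int\mathbf f_\alpha dN$ is $M+\tilde O(n^{-1/2})$. This gives the expansion of $\tilde\alpha$. By (4.4),
$$\int(\mathbf f_{\hat\alpha}-\mathbf f_{\tilde\alpha})\,dN=\int e^{\hat\jmath}\,\dot{\mathbf f}_{\hat\alpha}\,du.$$
Faces are shorter than $H$, so $e^{\hat\jmath}=e+\tilde O(n^{-1/6})$ uniformly. The expansion of $d_n$ follows. □

*Proof of Lemma 4.4.* Compute $F_k$ from the window of $u$, and truncate it at $\pm B_k$, where $B_1=n^{-1}\log^Cn$ and $B_2=B_3=n^{-2/3}\log^Cn$. For large $C$ this changes nothing on $\Omega$. Let $m_i\asymp H$ be the mean count of the $i$th sample in the window, and write the count as $m_i+m_i^{1/2}Z_i$. By Stirling's formula, the likelihood ratio of the original model to the Poisson model on the window is
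$$1-\sum_i\frac{m_i}{2n_i}(Z_i^2-1)+\tilde O(n^{-2/3})=1+\tilde O(n^{-1/3}) \tag{4.5}$$
when $\max|Z_i|\le\log n$. The opposite event is negligible in both models.

Multiply the intensity of the $i$th sample by $1+\tau$, where $|\tau|\le n^{-5/12}$, and let $\varphi_k(\tau)$ be the resulting Poisson expectation of $F_k$. Differentiating the likelihood ratio gives $\varphi_k^{(l)}=O(B_kH^{l/2})$ and
$$\varphi_k'(0)=m_i^{1/2}\,\mathbb E^\circ[F_kZ_i],\qquad\varphi_k''(0)=m_i\,\mathbb E^\circ[F_k(Z_i^2-1-m_i^{-1/2}Z_i)].$$
The new pooled process is the image of $N$ under the map $T$ defined by $T(u)=u$ and $\gamma(T)\{1+\tau p_i(T)\}\dot T=\gamma$. Near $u$, its two estimators correspond to the admissible pairs $(1,\dot T)$ and $(r\circ T,\dot T)$. On the window, $\dot T=\{1+\tau p_i(u)\}^{-1}+O(\tau H/n)$.

If $u$ is regular, these pairs have the same face through $u$ as $\hat\gamma$. By (2.3), $\hat\gamma(u)$ then changes by $\tau p_i(u)\gamma(u)+\tilde O(n^{-2/3})$, while $D(u)$ and $e(u)/n$ change by $\tilde O(n^{-1})$. By Lemma 3.3, $u$ is regular with probability $1-\tilde O(n^{-1/3})$. Therefore
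$$\varphi_k(\tau)=\varphi_k(0)+b_k\tau+\tilde O(B_kn^{-1/3}),$$
where $b_k$ does not depend on $\tau$ and $b_2=b_3=0$. Central differences with step $n^{-5/12}$, combined with the bounds on the third and fourth derivatives, now give
$$\mathbb E^\circ[F_1(Z_i^2-1)]=\tilde O(B_1n^{-1/6}),\qquad\mathbb E^\circ[F_kZ_i]=\tilde O(B_kn^{-1/6})\quad(k=2,3).$$
The first claim follows from (4.5). In the original model, the conditional expectation of $\mathbb L(f)$ given the samples in the window is $n^{-1}\sum_ia_im_i^{1/2}Z_i+\tilde O(n^{-1})$, outside a negligible event, with bounded deterministic $a_i$. The second claim follows from this and (4.5). □

*Proof of Theorem 4.1.* We work on the support of $Q$. Put $\eta_n\triangleq d_n\cdot p$, which is $\tilde O(n^{-2/3})$. The functions $\hat\jmath$ and $\tilde\jmath$ vary by $\tilde O(n^{-5/6})$ over a window. So (2.2) and (2.4) give
$$\hat g_n=\hat\gamma/\hat\jmath+\tilde O(n^{-5/6}),\qquad\tilde g_n=\tilde\gamma/\tilde\jmath+\tilde O(n^{-5/6}).$$
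With (4.3) and (4.5), this proves the first assertion. It also gives
$$\begin{aligned}\tilde g_n+\hat g_n-2\gamma&=2(\hat\gamma-\gamma)+D-\gamma\eta_n-2\gamma\,\tilde\alpha\cdot p+\tilde O(n^{-5/6}),\\ \tilde g_n-\hat g_n&=D+\hat\gamma\,d_n\cdot\bar p+\tilde O(n^{-5/6}).\end{aligned}$$
At a regular point, (2.3) applied to the common face improves the last remainder to $\tilde O(n^{-7/6})$. By Lemma 3.3 and (4.5), its expected absolute value is therefore $\tilde O(n^{-7/6})$ at every point. Multiplying the two lines, we find that, up to a term of expected absolute value $\tilde O(n^{-3/2})$,
$$\begin{aligned}(\tilde g_n-\gamma)^2-(\hat g_n-\gamma)^2={}&\{2(\hat\gamma-\gamma)D+D^2\}-2\gamma(\tilde\alpha\cdot p)(D+\gamma\eta_n)\\&-\gamma^2\eta_n^2+2(\hat\gamma-\gamma)\hat\gamma\,d_n\cdot\bar p.\end{aligned}$$
We apply $n^{-1}\mathbb E\int Q\,(\cdot)\,du$ to these four terms.

(i) By Lemma 4.4 and (4.2), the first contributes $n^{-4/3}\{\int q\Gamma_1+o(1)\}$.

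(ii) In the expansion of $d_n$, the points within $5H$ of the boundary contribute $\tilde O(n^{-1})$. By Lemmas 4.3 and 4.4, the second term therefore contributes $\tilde O(n^{-3/2})$.

(iii) By Lemma 4.3, (4.3) and (4.5), $n^{2/3}\mathbb Ed_n\to d$. Formula (4.5) also holds for a union of two windows. Hence the values of $e/n$ at points more than $8H$ apart have covariance $\tilde O(n^{-5/3})$, and $\operatorname{Var}d_n=\tilde O(n^{-5/3})$. The third term contributes $-n^{-4/3}\{\int qg_0^2\eta^2+o(1)\}$.

(iv) Since $\hat\gamma\,du=dN+de$, we have $n^{-1}\int Q(\hat\gamma-\gamma)\hat\gamma\bar p=\mathbb L(Q\gamma p)+X$, where
$$X\triangleq\frac1n\int\Big\{-e\frac{d}{du}(Q\gamma p)+Qp(\hat\gamma-\gamma)^2+Q\hat\gamma(\hat\gamma-\gamma)(\bar p-p)\Big\}du=\tilde O(n^{-2/3}).$$
As in (ii), $\mathbb E[d_n\cdot\mathbb L(Q\gamma p)]=\tilde O(n^{-3/2})$. By (iii), $\mathbb E[d_n\cdot X]=\mathbb Ed_n\cdot\mathbb EX+\tilde O(n^{-3/2})$. Now use (4.3) and (4.5), and integrate by parts, noting that $\bar e$ is a constant multiple of $\gamma^{2/3}|\dot\gamma|^{-1/3}$. This gives
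$$\mathbb EX=-\frac1{3n}\int Q\gamma\bar e\Big\{\dot p+p\Big(\frac{\dot\gamma}\gamma+\frac{\ddot\gamma}{\dot\gamma}\Big)\Big\}du+o(n^{-2/3}).$$
Since $d/du=(nw)^{-1}d/dt$ and $nw\,\ddot\gamma/\dot\gamma=g_0''/g_0'-\omega$, the fourth term supplies the rest of $\Gamma_2$. □

## 5. The risk difference in the Poisson model

It remains to prove Proposition 4.2. We need the exact intensity of the faces, its limit, some moments of that limit, and an integration by parts formula. In this section, levels $\rho$ range over a small fixed neighborhood of $\mathcal I\triangleq[g_0(b),g_0(a)]$.

Given an atom at $y$, let $\psi_+(y,\rho)$ be the probability that $S^+(y)\le\rho$, and let $\psi_-(y,\rho)$ be the probability that $S^-(y)\ge\rho$. An *arch* at level $\rho$ is an interval $I=(x,z]$ of length $k/\rho$, containing $k$ atoms of which the last is at $z$, such that $e_I\ge0$. Let $P_k$ be the law of its shape $e_I(x+\cdot)$ when the other $k-1$ atoms are independent and uniform, conditioned on $e_I\ge0$. Define
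$$\mathsf P_\rho\triangleq\frac1\rho\sum_{k\ge1}\frac{k^ke^{-k}}{k!}P_k,\qquad\Lambda\triangleq\exp\Big[-\int_I\Big\{\gamma-\rho-\rho\log\frac\gamma\rho\Big\}du-\int_Ie_I\beta\,du\Big].$$
For an arch we write $L\triangleq|I|$, $A\triangleq\int_Ie_I$ and $m\triangleq A/L$. Subscripts $1$ and $2$ refer to adjacent arches $(x,y]$ and $(y,z]$.

**Lemma 5.1.** *The faces of $\hat\gamma$ have intensity $\mu_\rho\,d\rho$, where*
$$\mu_\rho\triangleq\gamma(x)\psi_-(x,\rho)\,\Lambda\,\psi_+(z,\rho)\,dx\,\mathsf P_\rho(de).$$
*Mark each atom $y$ by $\rho_1=S^-(y)$, $\rho_2=S^+(y)$ and the two arches attaining these values. The marked atoms have intensity $\nu_{\rho_1,\rho_2}\,d\rho_1d\rho_2$, where*
$$\nu_{\rho_1,\rho_2}\triangleq\gamma(x)\psi_-(x,\rho_1)\,\Lambda_1\Lambda_2\,\psi_+(z,\rho_2)\,dx\,\mathsf P_{\rho_1}(de_1)\mathsf P_{\rho_2}(de_2).$$

We abbreviate $\nu_{\rho,\rho}$ to $\nu_\rho$, and write $\mu_\rho[F]$ for $\int F\,d\mu_\rho$. Let $\gamma(u_\rho)=\rho$. Evaluating $\dot\gamma$ at $u_\rho$, define units of length, height and slope by
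$$\ell\triangleq(2\rho/\dot\gamma^2)^{1/3},\qquad h\triangleq|\dot\gamma|\ell^2,\qquad\epsilon\triangleq h/\ell.$$
Then $h^2=2\rho\ell$ and $\beta h\ell=2$. With $V\triangleq2^{1/3}\mathbb Y$, we also have $\bar e=h\,\mathbb EV^2$. Rescale lengths by $\ell$ and depths by $h$, and put $\xi\triangleq(x-u_\rho)/\ell$ and $\zeta\triangleq(z-u_\rho)/\ell$. Let
$$\chi(\zeta)\triangleq\frac1{2\pi}\int_{\mathbb R}\frac{e^{-i\zeta v}}{\operatorname{Ai}(iv)}\,dv,\qquad\mathsf P\triangleq(\pi L)^{-1/2}e^{-2A}\,dL\,P^L(de),$$
where $P^L$ is the law of $2^{-1/2}$ times a Brownian excursion of length $L$.

**Lemma 5.2.** *Let $\rho\in\mathcal I$ and $|\rho_1-\rho|\le\delta$. After rescaling, $\epsilon\mu_\rho$ and $\epsilon^2\nu_{\rho_1,\rho}$ converge weakly to*
$$\mu\triangleq\chi(-\xi)\chi(\zeta)\,d\xi\,\mathsf P(de),\qquad\nu\triangleq\chi(-\xi)\chi(\zeta)\,d\xi\,\mathsf P(de_1)\mathsf P(de_2),$$
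*respectively. Each moment of $1+|\xi|+|\zeta|+\sup e$ under the rescaled measures is bounded uniformly in $n,\rho,\rho_1$.*

**Lemma 5.3.** *We have $\mu[A]=\mu[(\zeta^3-\xi^3)/3]=\mu[L^3]/4=\mathbb EV^2$. In units of $\mathbb EV^4/189$,*
$$\mu[m]=180,\qquad\mu[Am]=75,\qquad\mu[AL^2]=324,$$
$$\nu[L_2m_1]=96,\qquad\nu[A_1]=168,\qquad\nu[L_1L_2(m_1-m_2)^2]=8.$$

These three lemmas are proved in the Appendix. The next one is exact, and it removes the need for any rate of convergence in Lemma 5.2.

**Lemma 5.4.** *Let $\phi$ be continuously differentiable with compact support. For an arch with midpoint $\bar u$, put $F\triangleq\phi(\bar u)m$. Then, for almost every $\rho\in\mathcal I$,*
$$\mu_\rho\Big[F\int_I\beta(\rho-\gamma)\Big]=\mu_\rho\Big[\dot\phi(\bar u)m-F\beta(x)-F\int_Ie_I\dot\beta\Big]+\nu_\rho[F_1v_2-F_2v_1],$$
*where*
$$v_1\triangleq\frac\rho{L_1}\Big(1-\frac{\gamma(y)}{\gamma(x)}\Big),\qquad v_2\triangleq\frac\rho{L_2}\Big(\frac{\gamma(y)}{\gamma(z)}-1\Big).$$

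*Proof.* Realize the atoms to the right of $y$, simultaneously for all $y$, as the points $z_k(y)$ for which $\int_y^{z_k}\gamma$ is the $k$th arrival time of a fixed unit Poisson process. Then $dz_k/dy=\gamma(y)/\gamma(z_k)$. The functions $\log\{k/(z_k-y)\}$ are nonincreasing and Lipschitz, uniformly in $k$. So $S^+(y)$ is absolutely continuous, with derivative $-v_2$ almost everywhere on the range of levels considered.

For a continuous $f$ supported in that range, it follows that
$$\int f(\rho)\{\psi_+(y_2,\rho)-\psi_+(y_1,\rho)\}\,d\rho=\int_{y_1}^{y_2}\mathbb E^\circ[f(S^+(y))\,v_2]\,dy.$$
Use the law (A.1) of $S^+(y)$, first for rational $y_1,y_2$ and then, by monotonicity, for all $y_1,y_2$. For almost every $\rho$, the function $\psi_+(\cdot,\rho)$ is then absolutely continuous, with
$$\partial_y\psi_+(y,\rho)=\int v_2\Lambda_2\,\psi_+(z,\rho)\,\mathsf P_\rho(de_2).$$
In the same way,
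$$\gamma(y)\,\partial_y\psi_-(y,\rho)=-\int v_1\gamma(x)\psi_-(x,\rho)\Lambda_1\,\mathsf P_\rho(de_1).$$
If an arch is translated with its shape fixed, then
$$\partial_x\log\{\gamma(x)\Lambda\}=-\beta(x)-\int_I\beta(\rho-\gamma)-\int_Ie_I\dot\beta.$$
Insert these three derivatives in $\int\partial_x\{F\gamma(x)\psi_-\Lambda\psi_+\}\,dx=0$ and integrate over the shape. Lemma 5.2 justifies the use of Fubini's theorem. □

*Proof of Proposition 4.2.* On $\Omega$, all faces and near ties that enter have levels in $\mathcal I$. The restriction to $\Omega$ can be dropped from the sums below. Indeed, by Lemma 5.2, arches leaving $[-n,U+n]$ contribute less than any power of $n$, and the sum over the others is bounded by a polynomial in $n$ and $N[-n,U+n]$.

We have $|d\rho|=|\dot\gamma|\,du_\rho$ and $|\dot\gamma|\mu_\rho=\ell^{-1}\epsilon\mu_\rho$. To leading order, $\int_I(\rho-\gamma)(\bar p-p)=\dot\gamma\dot pL^3/12$. So (4.3) follows from Lemmas 5.1 and 5.2 and the first three values in Lemma 5.3.

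For (4.2), let $\check\gamma$ equal $\sigma_{r,1}(I)$ on each face $I$ of $\hat\gamma$. The integral in (4.2) equals
$$\sum_ID_I^2\int_IQ+\int Q\{(\tilde\gamma-\gamma)^2-(\check\gamma-\gamma)^2\}+2\sum_ID_I\int_IQ(\rho-\gamma). \tag{5.1}$$
We compute the expectation of each term per unit of level. Put $\Theta\triangleq h\ell^2\,\mathbb EV^4/189$. In the original units, Lemmas 5.2 and 5.3 give
$$\begin{gathered}\mu_\rho[m]\sim90\beta\Theta,\qquad\mu_\rho[Am]\sim75\Theta,\qquad|\dot\gamma|\mu_\rho[AL^2]\sim324\Theta,\\ \rho\nu_\rho[L_2m_1]\sim48\Theta,\qquad\rho\nu_\rho[A_1]\sim84\Theta,\qquad|\dot\gamma|\nu_\rho[L_1L_2(m_1-m_2)^2]\sim8\Theta,\end{gathered} \tag{5.2}$$
and the same with the indices exchanged. Below, coefficients outside $\mu_\rho$ and $\nu_\rho$ are evaluated at $u_\rho$. Each contribution is stated up to an error that is $o(n^{-1/3})$ for almost every $\rho$ and uniformly $O(n^{-1/3})$. Taylor remainders are controlled by the moment bounds of Lemma 5.2.

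(i) *The first term.* By (2.3),
$$D_I=\theta(\bar u)m+\frac{\ddot r(\bar u)}{r(\bar u)L}\int_I(u-\bar u)e_I\,du+O(n^{-3}L^2m). \tag{5.3}$$
So the first term of (5.1) contributes $75Q\theta^2\Theta$.

(ii) *The second term.* By Lemma 3.1, $\tilde\gamma=\check\gamma$ on every face whose closure contains no near tie, and each near tie contributes $\tilde O(n^{-1/3})$. By Lemma 3.3, those that are not isolated can be ignored, both here and in the sum that follows.

At an isolated near tie, put $\Delta\triangleq\rho_1-\rho_2$ and $\Delta^*\triangleq\Delta+D_{I_1}-D_{I_2}$. By Lemma 3.2, $y$ is a vertex of $\hat\gamma$ exactly when $\Delta>0$, and of $\tilde\gamma$ exactly when $\Delta^*>0$. If the signs agree, then $\tilde\gamma=\check\gamma$ on $(x,z]$. If they differ, one of these functions takes the values $\sigma_{r,1}(I_1)$ and $\sigma_{r,1}(I_2)$, and the other equals their weighted mean. In both cases, up to a factor $1+\tilde O(n^{-1/3})$,
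$$\tilde\gamma-\check\gamma=|\Delta^*|\,\frac{L_2\mathbf 1_{I_1}-L_1\mathbf 1_{I_2}}{L_1+L_2}.$$
The averages of $\gamma$ over $I_1$ and $I_2$ differ by $|\dot\gamma|(L_1+L_2)/2$ to leading order. The near tie therefore contributes
$$-Q|\dot\gamma|L_1L_2|\Delta^*|\,\mathbf 1(\Delta\Delta^*<0)+\tilde O(n^{-2/3}).$$
Integrate against $\nu_{\rho+\Delta,\rho}\,d\Delta$ and substitute $\Delta=hv/n$. For each $v\ne0$ the integrand is continuous in the arches, so Lemma 5.2 applies. The integrand vanishes unless $|\Delta|\le|D_{I_1}-D_{I_2}|$, so the moment bounds dominate the rescaled integral by $C/(1+v^2)$. For any real $t$,
$$\int|\Delta+t|\,\mathbf 1\{\Delta(\Delta+t)<0\}\,d\Delta=t^2/2.$$
By (5.2) and (5.3), the second term contributes $-4Q\theta^2\Theta$.

(iii) *The third term.* Let $\phi\triangleq Q\theta/\beta$. The middle term of (5.3) contributes nothing in the limit, because reversing the excursion preserves $\mu$, $\xi$ and $\zeta$ and changes the sign of $\int(u-\bar u)e_I$. Expanding $Q/\beta$ about $\bar u$, we obtain
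$$\mu_\rho\Big[D_I\int_IQ(\rho-\gamma)\Big]=\mu_\rho\Big[F\int_I\beta(\rho-\gamma)\Big]+\frac\theta{12}\Big(\dot Q-Q\frac{\dot\beta}\beta\Big)|\dot\gamma|\mu_\rho[AL^2]. \tag{5.4}$$
Apply Lemma 5.4. Its first term gives $\{90\beta(\dot\phi-\beta\phi)-75\phi\dot\beta\}\Theta$. In its second term, expand about the midpoint $\bar u$ of $(x,z]$. The midpoints of the two arches are $\bar u-L_2/2$ and $\bar u+L_1/2$. Up to a negligible remainder,
$$\frac{F_1v_2-F_2v_1}\rho=(\phi\beta)(\bar u)(m_1-m_2)-\frac\beta2(\dot\phi-\beta\phi)(L_2m_1+L_1m_2)+\frac{\phi\dot\beta}2(A_1+A_2).$$
The last two terms give $\{-48\beta(\dot\phi-\beta\phi)+84\phi\dot\beta\}\Theta$.

The remaining integrand, $G\triangleq\rho(\phi\beta)(\bar u)(m_1-m_2)$, is larger by a factor of order $n^{1/3}$. Exchange the shapes of the two arches, keeping $x$ fixed. This fixes $z$ and $\bar u$ and changes the sign of $G$. In the density of $\nu_\rho$, only the factor $\exp(-\int e\beta)$ changes. It is multiplied by $e^\Sigma$, where
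$$\begin{aligned}\Sigma&=-\int_{I_1}e_{I_1}(u)\{\beta(u+L_2)-\beta(u)\}\,du-\int_{I_2}e_{I_2}(u)\{\beta(u-L_1)-\beta(u)\}\,du\\&=-\dot\beta(\bar u)L_1L_2(m_1-m_2)+O\{n^{-3}(L_1+L_2)^2(A_1+A_2)\}.\end{aligned}$$
Hence $\nu_\rho[G]=\frac12\nu_\rho[G(1-e^\Sigma)]$ exactly. On bounded sets of rescaled configurations, $\Sigma=O(n^{-1/3})$. Moreover $|1-e^\Sigma|\le|\Sigma|(1+e^\Sigma)$, and $e^\Sigma\nu_\rho$ is the image of $\nu_\rho$ under the exchange, so it obeys the same moment bounds. We may thus replace $1-e^\Sigma$ by $-\Sigma$, and (5.2) gives $\nu_\rho[G]=4\phi\dot\beta\Theta$. Altogether, (5.4) equals
$$\{42\beta(\dot\phi-\beta\phi)+13\phi\dot\beta+27\theta(\dot Q-Q\dot\beta/\beta)\}\Theta.$$

Combining (i)–(iii), and using $|\dot\gamma|\Theta=K\bar e^2/189$, the expectation of (5.1) is
$$\frac K{189}\int\bar e^2\Big\{71Q\theta^2+84Q\dot\theta+138\dot Q\theta-112Q\theta\frac{\dot\beta}\beta-84Q\theta\beta\Big\}du+o(n^{-1/3}).$$
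Since $\bar e^2$ is a constant multiple of $\gamma^{4/3}|\dot\gamma|^{-2/3}$, integration by parts turns the main term into
$$\frac K{189}\int Q\bar e^2\Big\{71\theta^2-54\dot\theta-20\theta\frac{\ddot\gamma}{\dot\gamma}+12\theta\frac{\dot\gamma}\gamma\Big\}du.$$
Finally, $nw\theta=-\omega$, $(nw)^2\dot\theta=\omega^2-\omega'$, $nw\,\ddot\gamma/\dot\gamma=g_0''/g_0'-\omega$ and $Q\,du=nq\,dt$. This gives (4.2). □

## 6. Examples

Say that one estimator is *better throughout* if, for each nonzero $q$ satisfying Assumption 1(iii), it has the strictly smaller risk for all large $n$. By Theorem 4.1, this holds for $\tilde g_n$ if $\Gamma<0$ on $[a,b]$, and for $\hat g_n$ if $\Gamma>0$ on $[a,b]$.

**Corollary 6.1.** *Let $g_0(t)\propto e^{-\vartheta t}$ on $[a,b]$, where $\vartheta>0$ and $a>0$.*

(i) *For one length-biased sample, $w_1(t)=t$, the Grenander-type estimator is better throughout whenever $\vartheta b\le0.9$.*

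(ii) *Let $w_1(t)=1$, $w_2(t)=t$ and $\lambda_1=\lambda_2=1/2$, and put*
$$\vartheta^*\triangleq\frac{189+57K}{504-16K}\approx0.765.$$
*Fix $t_0>0$ with $\vartheta t_0\ne\vartheta^*$, and let $[a,b]$ be a sufficiently short interval containing $t_0$. If $\vartheta t_0<\vartheta^*$, the Grenander-type estimator is better throughout. If $\vartheta t_0>\vartheta^*$, the NPMLE is better throughout.*

*Proof.* In both cases $w$ is affine, so $\omega'=-\omega^2$. With $x\triangleq g_0\eta/\kappa$,
$$\frac\Gamma{\kappa^2}=-\frac K{189}(57\omega^2+8\vartheta\omega)+\frac23x(2\vartheta+\omega)-x^2-\frac{2g_0\eta'}{3\kappa}.$$
In (i), $\omega=1/t$ and $\eta'=0$. Maximizing over $x$ gives
$$189\,t^2\Gamma/\kappa^2\le21(2\vartheta t+1)^2-K(57+8\vartheta t).$$
The right side is convex in $\vartheta t$, and it is negative at $0$ and at $0.9$ because $K>2.8$.

In (ii), as the interval shrinks, $(b-a)g_0\to1$, $w\to1$, $p_i\to1/2$, $\omega\to\omega_0\triangleq1/(2t_0)$ and $p_2'\to\omega_0/2$. By (4.1), $g_0d/\kappa\to(0,2\omega_0)$. Hence $x\to\omega_0$ and $g_0\eta'/\kappa\to\omega_0^2$, so that, uniformly on $[a,b]$,
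$$189\,\Gamma/\kappa^2\to(252-8K)\vartheta\omega_0-(189+57K)\omega_0^2.$$
This has the sign of $\vartheta t_0-\vartheta^*$. □

## 7. Discussion

Under Assumption 1, the relative difference between the risks of the two estimators is $O(n^{-2/3})$, and this order is exact whenever $\int q\Gamma\ne0$. The same relative change in the leading term of the risk is produced by a number of additional observations of order $n^{1/3}$. Neither estimator is uniformly preferable, so the iterations that lead from $\tilde g_n$ to $\hat g_n$ in [2] can increase the risk.

The theorem concerns smooth interior losses on a compact support. It does not cover the untruncated exponential density simulated in [3]. We expect that $\Gamma(t_0)$ also gives the difference of the mean squared errors at a single point $t_0$, and that losses reaching the endpoints produce additional terms of order $n^{-4/3}$. Neither statement is proved here.

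## Appendix A: Proofs of auxiliary lemmas

*Proof of Lemma 5.1.* Given an atom at $y$, the value $S^+(y)=\rho$ is attained at the $k$th atom $z$ to its right exactly when $I=(y,z]$ is an arch at level $\rho$ and $S^+(z)\le\rho$. On $I$ we have $dN=\rho\,du-de_I$. So the joint density of the first $k$ atoms is
$$\exp\Big(\int_I\log\gamma\,dN-\int_I\gamma\Big)=\rho^ke^{-k}\Lambda.$$
The first $k-1$ atoms range over a simplex of volume $(k/\rho)^{k-1}/(k-1)!$. Almost surely, exactly one of the $k$ cyclic shifts of the spacings has $e_I\ge0$, namely the one that starts at the minimum of $e_I$. Also $|dz/d\rho|=k/\rho^2$. Multiplying these factors, the joint law of $S^+(y)$ and its arch is
$$\Lambda\,\psi_+(z,\rho)\,\mathsf P_\rho(de)\,d\rho. \tag{A.1}$$
On the left, the atom at $x$ is counted in place of the one at $y$. The corresponding law is $\{\gamma(x)/\gamma(y)\}\Lambda\psi_-(x,\rho)\mathsf P_\rho(de)\,d\rho$. The two sides are independent, and the Mecke formula gives both intensities. □

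The proof of Lemma 5.2 requires two facts about $\psi_\pm$. Let $\psi_\pm^T$ be defined like $\psi_\pm$, using only intervals of length at most $T$.

**Lemma A.1.** *If $|\gamma-\rho|\le v$ between $y$ and $y\pm T$, then $\psi_\pm^T(y,\rho)\le C(v+T^{-1/2})$. If instead $\pm(\gamma-\rho)\ge v\ge0$ there, then $\psi_\pm^T(y,\rho)\le CT^{-1/2}e^{-cTv^2}$.*

*Proof.* We may assume that $T$ is large. By monotonicity, replace $\gamma$ by a constant $\gamma_*$, its infimum over the interval for $+$ and its supremum for $-$. Let $T_i$ be the distance from $y$ to the $i$th atom. The event in question forces the random walk $X_i\triangleq\pm(T_i-i/\rho)$ to be nonnegative for all $i\le k\triangleq\lceil\rho T\rceil-1$. Let $a_k$ be the probability of the latter event.

By time reversal, $a_i$ is also the probability that the walk is at its running maximum at time $i$. Hence
$$k\,a_k\,\mathbb EX_1^+\le\mathbb E\max_{0\le i\le k}X_i\le C(kv+k^{1/2}),$$
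which is the first bound. In the second case, on the same event, the likelihood ratio of rate $\gamma_*$ to rate $\rho$ satisfies
$$(\gamma_*/\rho)^ke^{-(\gamma_*-\rho)T_k}\le e^{-ckv^2}.$$
Now apply the first bound at rate $\rho$. □

**Lemma A.2.** *Let $\rho_1=\rho+o(\epsilon)$ and $(y-u_\rho)/\ell\to\zeta$. Then*
$$h\psi_+(y,\rho_1)\to e^{\zeta^3/3}\chi(\zeta),\qquad h\psi_-(y,\rho_1)\to2e^{-\zeta^3/3}\chi(-\zeta).$$

*Proof.* Let $\Psi_\zeta(x)$ be the probability that $x+2^{-1/2}W(v)+\zeta v+v^2/2\ge0$ for all $v\ge0$. By Theorem 3.1 of [11] (see also [9]) and Brownian scaling, $\Psi_\zeta$ is a continuous distribution function, and $\Psi_\zeta(x)/x\to\Psi_\zeta'(0)=2e^{\zeta^3/3}\chi(\zeta)$ as $x\downarrow0$.

Put $Y(v)\triangleq\rho_1v-N(y,y+v]$ for $+$, and $Y(v)\triangleq1+N[y-v,y)-\rho_1v$ for $-$. Then $\psi_\pm=\mathbb P(\tau=\infty)$, where $\tau\triangleq\inf\{v:Y(v)<0\}$. For $-$, we have $Y(0)-Y(\tau)=1$. For $+$, the process $Y$ converges on bounded intervals to a compensated Poisson process with downward unit jumps, whose first undershoot below zero is uniform on $(0,1)$ [7, Chapter XII]. Accordingly, put $c_-\triangleq1$ and $c_+\triangleq1/2$.

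Fix $\varepsilon\in(0,1)$ and let $T\triangleq\varepsilon\ell$. On $[0,T]$, the drift of $Y$ is $O(1/h)$, and $\mathbb P(\tau>v)\le Cv^{-1/2}$ by Lemma A.1. Hence $\mathbb E(\tau\wedge T)\le C\varepsilon^{1/2}h$. Optional stopping for $Y$ gives $\mathbb E[Y(v);\tau>v]\le C$ for $v\le T$, and
$$\mathbb E[Y(T);\tau>T]=c_\pm+O(\varepsilon^{1/2})+o(1).$$
Optional stopping for $Y^2$ then gives $\mathbb E[Y(T)^2;\tau>T]\le1+C\varepsilon^{1/2}h$.

By the Markov property, $\psi_\pm=\mathbb E[\Psi^{(n)}(Y(T)/h);\tau>T]$, where $\Psi^{(n)}$ is the distribution function of $\sup_{v\ge T}\{Y(T)-Y(v)\}/h$. It converges uniformly to $\Psi_{\pm\zeta+\varepsilon}$ by Donsker's theorem. Large times are controlled by the Hájek–Rényi inequality, since the drift exceeds $c/h$ after a time of order $\ell$. As $h\,\mathbb P(\tau>T)$ is bounded for fixed $\varepsilon$, we may replace $\Psi^{(n)}$ by its limit.

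Now $\Psi_\zeta$ is monotone in $\zeta$ and $\Psi_\zeta'(0)$ is continuous in $\zeta$. So for each $\varepsilon'>0$ there is a constant $C'$ such that, for all small $\varepsilon$ and all $x\ge0$,
$$|\Psi_{\pm\zeta+\varepsilon}(x)-\Psi'_{\pm\zeta}(0)\,x|\le\varepsilon'x+C'x^2.$$
Let $n\to\infty$, then $\varepsilon\to0$, then $\varepsilon'\to0$. This gives $h\psi_\pm\to c_\pm\Psi'_{\pm\zeta}(0)$. □

*Proof of Lemma 5.2.* We have $|\gamma-\rho|\ge cn^{-1/3}$ at distance at least $\ell$ from $u_\rho$. Both integrals in the exponent of $\Lambda$ are nonnegative. With Lemma A.1, this gives
$$\begin{gathered}\Lambda\le Ce^{-c|I|/\ell},\qquad h\psi_+(z,\rho)\le C(1+|\zeta|)e^{-c\max(-\zeta,0)},\\ h\psi_-(x,\rho)\le C(1+|\xi|)e^{-c\max(\xi,0)},\end{gathered} \tag{A.2}$$
and likewise at level $\rho_1$. Since $\xi\le\zeta$, the product of these factors, for one arch or for two, is at most $Ce^{-c(|\xi|+|\zeta|)}$.

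Write the sum over $k$ in $\epsilon\mathsf P_\rho$ as an integral over the rescaled length $L$, with $k=\lceil\rho\ell L\rceil$. By Stirling's formula, its density is at most $(\pi L)^{-1/2}$ and converges to this value. As seen in the proof of Lemma 5.1, $P_k$ is the law of the unconditioned depth, shifted cyclically to its minimum. The same shift turns a Brownian bridge into a Brownian excursion [21]. So the rescaled $P_k$ converges to $P^L$, and the Dvoretzky–Kiefer–Wolfowitz inequality bounds all moments of $k^{-1/2}\sup e$.

Along convergent rescaled configurations, $\Lambda\to\exp\{-(\zeta^3-\xi^3)/3-2A\}$. By Lemma A.2 and $h^2=2\rho\ell$,
$$\ell\gamma(x)\psi_-\psi_+\to e^{(\zeta^3-\xi^3)/3}\chi(-\xi)\chi(\zeta).$$
Dominated convergence completes the proof, for one arch and for two. □

*Proof of Lemma 3.3.* By (A.1) and (A.2), the densities of $S^\pm(y)$ are $\tilde O(1)$ within $H/n$ of $\gamma(y)$. The two variables are independent. By Lemma 3.1(ii), near ties therefore have intensity $\tilde O(\delta H/n)=\tilde O(1/n)$.

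Let $y<y'$ be near ties with $T\triangleq y'-y\le2H$. Let $S_*^+$ and $S_*^-$ be the versions of $S^+(y)$ and $S^-(y')$ that use only subintervals of $(y,y']$. For $z>y'$,
$$\sigma(y',z]\le S^-(y')+\delta\le\sigma(y,y']+\delta.$$
Hence $0\le S^+(y)-S_*^+\le\delta$, and symmetrically $0\le S_*^--S^-(y')\le\delta$. It follows that
$$|S^-(y)-S_*^+|\le2\delta,\qquad|S^+(y')-S_*^-|\le2\delta.$$
Given the atoms in $[y,y']$, these two events, with the levels restricted as in Lemma 3.1(ii), have joint probability $\tilde O(\delta^2)$.

We also need $S_*^+\le\gamma(y)+H/n$ and $S_*^-\ge\gamma(y')-H/n$. Lemma A.1, applied to the two halves of $(y,y')$, bounds the probability of this by $C\{H^2/n^2+\min(1,1/T)\}$. Integrating over $T\le2H$ and over $y$, the Mecke formula bounds the expected number of such pairs by $\tilde O(n\delta^2)=\tilde O(n^{-1/3})$. □

*Proof of Lemma 5.3.* In this proof $z$ is a complex variable and primes denote derivatives in $z$. Put
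$$\mathsf a\triangleq\frac{\operatorname{Ai}'}{\operatorname{Ai}},\qquad\mathsf b\triangleq\frac{2z\mathsf a'-\mathsf a}3,\qquad\langle f\rangle\triangleq\frac1{2\pi i}\int_{-i\infty}^{i\infty}\frac{f(z)}{\operatorname{Ai}(z)^2}\,dz.$$
Louchard's formula for the excursion area [18] states that $\mathsf P[e^{-zL}]=-2\mathsf a'(z)$; see also Lemma 2.1 of [10]. By Brownian scaling, replacing $e^{-2A}$ by $e^{-2tA}$ changes this transform to $-2t^{-1/3}\mathsf a'(t^{-2/3}z)$. Differentiate once and twice at $t=1$, and integrate in $z$ from $+\infty$. This gives
$$\mathsf P[me^{-zL}]=\mathsf b,\qquad\mathsf P[Ame^{-zL}]=(z\mathsf b)'/3.$$
Multiplication by $L$ corresponds to $-d/dz$, and Parseval's identity gives $\int\chi(-\xi)\chi(\xi+L)\,d\xi=\langle e^{-zL}\rangle$. Therefore
$$\begin{gathered}\mu[A]=-\langle\mathsf b'\rangle,\qquad\mu[L^3]=2\langle\mathsf a''''\rangle,\qquad\mu[(\zeta^3-\xi^3)/3]=-\tfrac43\langle\mathsf a'\operatorname{Ai}\cdot(1/\operatorname{Ai})'''\rangle,\\ \mu[m]=\langle\mathsf b\rangle,\qquad\mu[Am]=\tfrac13\langle(z\mathsf b)'\rangle,\qquad\mu[AL^2]=-\langle\mathsf b'''\rangle,\\ \nu[L_2m_1]=2\langle\mathsf b\,\mathsf a''\rangle,\qquad\nu[A_1]=2\langle\mathsf b'\mathsf a'\rangle,\\ \nu[L_1L_2(m_1-m_2)^2]=\tfrac43\langle(z\mathsf b)'\mathsf a''\rangle-2\langle\mathsf b'^2\rangle.\end{gathered}$$
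Since $\mathsf a'=z-\mathsf a^2$, each integrand is a polynomial in $z$ and $\mathsf a$. Integration by parts gives $\langle f'\rangle=2\langle f\mathsf a\rangle$. Applying this to monomials yields $\langle\mathsf a\rangle=0$ and
$$\big(\langle\mathsf a^2\rangle,\langle z^2\mathsf a\rangle,\langle z\mathsf a^3\rangle,\langle\mathsf a^5\rangle\big)=\big(\tfrac13,1,\tfrac7{12},\tfrac7{18}\big)\langle z\rangle,$$
$$\big(\langle z\mathsf a^2\rangle,\langle\mathsf a^4\rangle,\langle z^3\mathsf a\rangle,\langle z^2\mathsf a^3\rangle,\langle z\mathsf a^5\rangle\big)=\big(\tfrac13,\tfrac15,\tfrac32,\tfrac{11}{12},\tfrac{29}{45}\big)\langle z^2\rangle.$$
After substitution, the first three quantities are $(-\frac13,-\frac43,-\frac13)\langle z\rangle$. The other six are
$$\big(\tfrac49,\tfrac5{27},\tfrac45,\tfrac{32}{135},\tfrac{56}{135},\tfrac8{405}\big)\langle z^2\rangle.$$
By (5.1) and (5.2) of [15], $\langle z\rangle=-3\,\mathbb EV^2$ and $\langle z^2\rangle=\frac{15}7\mathbb EV^4=405\,\mathbb EV^4/189$. The lemma follows. □
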